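# The edges of wide Bayesian neural network priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks with heavy-tailed weights are used as priors for inverse problems whose unknown has jumps. Their samples are smooth but appear to have edges. We determine whether these become true edges as the network is widened, and what their geometry is, for tanh networks with symmetric $\alpha$-stable weights, $L$ hidden layers and input dimension $d$. With the usual normalization of the weights, the limit is Hölder continuous of every order below one. If the hidden weights are not normalized and $L\ge2$, the limit is discontinuous, and Cauchy weights are critical. For $\alpha<1$, samples are pure-jump functions of bounded variation at every depth. For $\alpha>1$, the edges have dimension $d-\alpha^{2-L}$. For $\alpha=1$ they have dimension $d-1$, but for $d\ge 2$ the edges above each positive height have finite measure only if $L=2$. For $d=1$, samples of the Cauchy prior have one-sided limits everywhere if and only if $L\le4$. The limiting posterior has the same properties.

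## 1. Introduction

In an inverse problem, a function $u$ on a domain $\mathcal D\subset\mathbb R^d$ is to be reconstructed from data
$$y=\mathcal F(u)+\varepsilon ,$$
where $\mathcal F$ is a forward map and $\varepsilon$ is noise. The Bayesian solution reweights a prior measure by the likelihood. Posterior samples therefore have every almost sure property of the prior, so a prior for images should produce jumps across edges of finite length. It should also keep doing so as its parameterization is refined. Lassas and Siltanen [15] showed that the total variation prior fails this test.

Li, Dunlop and Stadler [17] proposed deep tanh networks with $\alpha$-stable weights as edge-preserving priors. Their samples look discontinuous, and the theory in [17] explains this by heavy tails of the derivative at a fixed point. For such a prior, refinement means increasing the widths. We ask whether edges exist in that limit, and whether they are the edges of an image.

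*Approach.* The limit is a Poisson superposition of neurons, each built in the same way from the previous layer. Without normalization, the neurons beyond the first layer saturate and take the values $\pm1$. We follow through the layers the probability that a neuron changes sign in a small cube. Moment estimates then settle all cases except Cauchy weights in one dimension. That case depends on whether a non-Markov stable process comes arbitrarily close to zero, at the borderline of the natural integral test. We resolve it by showing that the range of the process overlaps itself too often to have positive measure.

*Contributions.* (1) We identify the limits and classify their samples. In the table, $L\ge2$, and "finite edges" means that for every $\delta>0$ the edges of height at least $\delta$ have finite $(d-1)$-dimensional measure.

| Hidden weights | Limit samples | Edge dimension | Finite edges |
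|---|---|---|---|
| normalized, any $\alpha$ | continuous | no edges | – |
| unnormalized, $\alpha<1$ | pure-jump $BV$ | $d-1$ | every $L$ |
| unnormalized, $\alpha=1$ | discontinuous, not $BV$ | $d-1$ | iff $L\le4$ ($d=1$); iff $L=2$ ($d\ge2$) |
| unnormalized, $\alpha>1$ | discontinuous, not $BV$ | $d-\alpha^{2-L}$ | iff $L=2$ |

(2) For unnormalized networks of finite width with $L\ge2$, we show that the total variation is bounded in probability, uniformly in the widths, if and only if $\alpha<1$. (3) We carry these results over to the posterior.

*Paper outline.* Sec. 2 reviews earlier work, constructs the limits and states the main theorem, which is proved in Sec. 3. Sec. 4 treats the posterior, and Sec. 5 concludes. Two lemmas are proved in the appendices.

## 2. Prior modeling with wide neural networks

### 2.1. Related literature

Besov priors [14] and Cauchy difference priors [19] were introduced to retain non-Gaussian features under refinement. Networks with stable weights go back to Neal [21]. Their infinite-width limits were identified in [4, 8, 12] through finite-dimensional distributions, with the weights normalized in every layer. Hierarchical variants for edge-preserving inversion are developed in [9].

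The closest sample path result is due to Soto [23]. He proves convergence of normalized networks in spaces $W^{s,p}$ with $p<\alpha$, and Hölder continuity when $d=1$ and $\alpha>1$. He leaves the optimal range of $p$ open and regards Hölder continuity of the Cauchy limit as unlikely [23, Remark 1.4(ii)]. Theorem 2.3 shows that it does hold.

For Gaussian weights and rough activations, Di Lillo, Marinucci, Salvi and Vigogna [5] show that the limit has fractal level sets whose dimension increases with depth. Our formula for $\alpha>1$ is a stable counterpart of theirs. Their fields are continuous, and the regimes $\alpha\le1$ have no analogue there. The propagation of sign changes through Gaussian threshold layers is studied in [11].

Polarity of points is classical for Lévy processes [13]. Critical cases for Gaussian fields are treated in [3, 10]. The processes in Sec. 3.4 belong to neither class.

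### 2.2. Neural network priors

Let $\mathcal D=[-1,1]^d$ and $0<\alpha<2$. The law $\mathrm{St}(\alpha,\gamma)$ with scale $\gamma$ has characteristic function $e^{-\gamma^\alpha|t|^\alpha}$. The density of $\mathrm{St}(\alpha,1)$ is comparable to $(1+|v|)^{-1-\alpha}$. For widths $D=(D_1,\dots,D_L)$ and $0\le\kappa\le1/\alpha$, consider
$$
\begin{aligned}
h_i^{(1)}(x)&=\tanh\big(b_i^{(0)}+V_i^{(0)}\cdot x\big),\\
h_i^{(l+1)}(x)&=\tanh\Big(b_i^{(l)}+D_l^{-\kappa}\sum_{j=1}^{D_l}V_{ij}^{(l)}h_j^{(l)}(x)\Big),\qquad 1\le l<L,\\
u_D(x)&=D_L^{-1/\alpha}\sum_{j=1}^{D_L}V_j^{(L)}h_j^{(L)}(x),
\end{aligned}\tag{1}
$$
with all weights and biases i.i.d. $\mathrm{St}(\alpha,1)$. We call the hidden weights *normalized* if $\kappa=1/\alpha$, as in [8, 12, 23], and *unnormalized* if $\kappa<1/\alpha$. The scaling written in [17, Sec. 2.4.2] is $\kappa=0$.

Cubes are closed, axis-parallel and contained in $\mathcal D$. We write $|A|$ for Lebesgue measure, $\mathcal H^t$ for Hausdorff measure, $\|\cdot\|_Q$ for the $L^\infty(Q)$ norm and $\mathrm{TV}$ for total variation in the interior of $\mathcal D$. Constants $c,C>0$ may change from line to line, and $\asymp$ denotes two-sided bounds up to constants.

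### 2.3. $\alpha$-stable random fields

A *feature* is a jointly measurable random function $g:\mathcal D\to[-1,1]$. Take independent copies $g^i$, standard Gaussians $Z_i$, and the arrival times $\Gamma_i$ of a unit Poisson process, all independent. The LePage series
$$\mathcal S[g]=\sum_i a_ig^i,\qquad a_i=w_iZ_i,\qquad w_i=c_\alpha\Gamma_i^{-1/\alpha},\tag{2}$$
converges a.s. at each fixed point and in $L^2(\mathcal D)$, because $\sum w_i^2<\infty$. For a suitable $c_\alpha$, the field $F=\mathcal S[g]$ satisfies [22]
$$\mathbb E\exp\Big(i\sum_k t_kF(x_k)\Big)=\exp\Big(-\mathbb E\Big|\sum_kt_kg(x_k)\Big|^\alpha\Big).$$

We use two standard properties. First, $F$ is Gaussian given $(w_i,g^i)_i$, a device due to Marcus and Pisier [18]. We denote this conditional expectation by $\mathbb E'$. Second, $(a_i,g^i)_i$ is a Poisson process with intensity $C|a|^{-1-\alpha}da\otimes\mathrm{Law}(g)$, so sums over disjoint classes of terms are independent. If $g$ takes the values $\pm1$, a class of features with probability $p$ contributes a $\mathrm{St}(\alpha,p^{1/\alpha})$ variable to $F(x)$.

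The next lemma is an elementary relative of the zero-one law in [7].

**Lemma 2.1.** *If $\mathcal V\subset L^2(\mathcal D)$ is a Borel linear subspace and $\mathbb P(g\notin\mathcal V)>0$, then $\mathcal S[g]\notin\mathcal V$ a.s.*

*Proof.* Almost surely some $g^i\notin\mathcal V$. Given all other variables, at most one value of $Z_i$ puts (2) in $\mathcal V$. ∎

### 2.4. Output properties at infinite width

With $b,v_1,\dots,v_d$ i.i.d. $\mathrm{St}(\alpha,1)$, and a fresh $b$ in each layer, define
$$g_1(x)=\tanh(b+v\cdot x),\qquad F_{l+1}=\mathcal S[g_l],\qquad 
g_{l+1}=\begin{cases}\tanh(b+F_{l+1}),&\kappa=1/\alpha,\\ \operatorname{sgn}F_{l+1},&\kappa<1/\alpha,\end{cases}$$
where $\operatorname{sgn}0=1$. Set $u=\mathcal S[g_L]$. By induction, $F_l(x)\ne0$ a.s. for each $x$, and all these fields are continuous in probability.

**Theorem 2.2.** *As $\min_lD_l\to\infty$, $u_D$ converges to $u$ in distribution in $L^2(\mathcal D)$.*

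*Proof.* Fix $x_1,\dots,x_m$. We claim that the empirical law of the vectors $(h_j^{(l)}(x_k))_k$, $j\le D_l$, converges in probability to the law of $(g_l(x_k))_k$. For $l=1$ this is the law of large numbers.

Given layer $l$, the vectors $(D_l^{-1/\alpha}\sum_jV^{(l)}_{ij}h^{(l)}_j(x_k))_k$ are i.i.d. with characteristic function
$$\exp\Big(-\frac1{D_l}\sum_j\Big|\sum_kt_kh_j^{(l)}(x_k)\Big|^\alpha\Big).$$
This converges in probability to the characteristic function of $(F_{l+1}(x_k))_k$. If $\kappa<1/\alpha$, then $\tanh(b+D_l^{1/\alpha-\kappa}z)\to\operatorname{sgn}z$ locally uniformly for $z\ne0$. For every $\kappa$, continuous mapping and the conditional Chebyshev inequality now give the claim for $l+1$. The same computation shows that the finite-dimensional distributions of $u_D$ converge.

For fixed $f_j\in L^2$, truncation and Chebyshev's inequality give
$$\mathbb P\Big(\Big\|\sum_jV_jf_j\Big\|_2>\delta\Big)\le\sum_j\mathbb E\Big[1\wedge\frac{V_j^2\|f_j\|_2^2}{\delta^2}\Big]\le C\delta^{-\alpha}\sum_j\|f_j\|_2^\alpha .$$
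Let $P_n$ be piecewise constant interpolation on a grid of mesh $1/n$. By Jensen's inequality, the claim with $m=2$ and dominated convergence,
$$\limsup_{D}\mathbb P(\|u_D-P_nu_D\|_2>\delta)\le C\delta^{-\alpha}\big(\mathbb E\|g_L-P_ng_L\|_2^2\big)^{\alpha/2}.$$
The same bound holds for $u$, and it tends to zero as $n\to\infty$. Since $P_nu_D\to P_nu$ in distribution for each $n$, the result follows [2, Theorem 3.2]. ∎

#### 2.4.1. Normalized weights

Heavy tails alone do not create edges.

**Theorem 2.3.** *If $\kappa=1/\alpha$ or $L=1$, then $u$ has a version that is Hölder continuous of every order below one.*

*Proof.* Let $[\cdot]_\gamma$ be the Hölder seminorm. If $|g|\le1$ and $\gamma'<\gamma$, then $[g]_{\gamma'}\le2[g]_\gamma^{\gamma'/\gamma}$. We show inductively that $\mathbb E[g_l]_\gamma^\alpha<\infty$ for all $\gamma<1$. For $l=1$ this follows from $[g_1]_\gamma\le2|v|^\gamma$.

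Assume it for $l$. Then $\Sigma^2=\sum_iw_i^2[g_l^i]_\gamma^2$ is a positive $(\alpha/2)$-stable variable, so $\Sigma$ has all moments of order below $\alpha$. Moreover,
$$\mathbb E'|F_{l+1}(x)-F_{l+1}(x')|^2\le\Sigma^2|x-x'|^{2\gamma}.$$
Kolmogorov's theorem, applied with high Gaussian moments, gives $\mathbb E'[F_{l+1}]_{\gamma'}^2\le C\Sigma^2$ for $\gamma'<\gamma$. For $\gamma''<\gamma'$, the seminorm $[g_{l+1}]_{\gamma''}\le2[F_{l+1}]_{\gamma'}^{\gamma''/\gamma'}$ therefore has a finite $\alpha$-th moment. This completes the induction, and $u=F_{L+1}$. ∎

The proof applies to any bounded Lipschitz activation.

#### 2.4.2. Unnormalized weights

**Definition 2.4.** For $f\in L^\infty(\mathcal D)$, let $\operatorname{osc}f(x)$ be the limit, as $r\to0$, of $\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$ over the $r$-neighborhood of $x$ in $\mathcal D$. The *edges of height at least $\delta$* form the compact set $E_\delta(f)=\{\operatorname{osc}f\ge\delta\}$. The *edge set* is $E(f)=\bigcup_{\delta>0}E_\delta(f)$.

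These sets are determined by countably many essential suprema and infima. Their Hausdorff measures and dimensions are thus Borel functions of $f\in L^2$. The following is our main result.

**Theorem 2.5.** *Let $\kappa<1/\alpha$ and $L\ge2$. Almost surely, $u\in L^\infty(\mathcal D)$ and the following hold.*

*(i) For every cube $Q$, the set $E(u)\cap Q$ is nonempty. Its Hausdorff dimension is $d-1$ if $\alpha\le1$, and $d-\alpha^{2-L}$ if $\alpha>1$.*

*(ii) We have $\mathcal H^{d-1}(E_\delta(u))<\infty$ for all $\delta>0$ if*
$$\alpha<1,\qquad\text{or}\qquad L=2,\qquad\text{or}\qquad \alpha=1,\ d=1,\ L\le4.\tag{3}$$
*If (3) fails, then for every cube $Q$ there is $\delta>0$ with $\mathcal H^{d-1}(E_\delta(u)\cap Q)=\infty$. For $d=1$, $u$ has a representative with one-sided limits everywhere if and only if (3) holds.*

*(iii) We have $u\in BV$ if and only if $\alpha<1$. In that case the derivative of $u$ has neither an absolutely continuous nor a Cantor part.*

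*Furthermore, for $\alpha<1$ and $l\ge2$,*
$$\mathbb E\,\mathrm{TV}(g_{l+1})=\frac{\tan(\pi\alpha/2)}{\pi\alpha/2}\;\mathbb E\,\mathrm{TV}(g_l)<\infty.\tag{4}$$

### 2.5. Output properties at finite width

The threshold $\alpha=1$ also governs finite networks.

**Theorem 2.6.** *If $\alpha<1$, there is $C=C(\alpha,d)$ such that, for all depths, widths, $\kappa$ and $t>0$,*
$$\mathbb P(\mathrm{TV}(u_D)>t)\le C^Lt^{-\alpha}.$$
*If $\alpha\ge1$, $\kappa<1/\alpha$ and $L\ge2$, then $\mathrm{TV}(u_D)\to\infty$ in probability as $\min_lD_l\to\infty$.*

*Proof.* The set $\{\mathrm{TV}\le t\}$ is closed in $L^2$, so the second claim follows from Theorems 2.2 and 2.5(iii).

For $\alpha<1$, the function $\psi=\operatorname{sech}^2\cdot|\tanh|^{\alpha-1}$ is integrable. Set
$$T_l=\mathbb E\int_{\mathcal D}|\nabla h_1^{(l)}|\,|h_1^{(l)}|^{\alpha-1}dx .$$
Integrating along the direction of $v$ gives $T_1=\mathbb E\int|v|\psi(b+v\cdot x)\,dx\le C$.

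Now fix $x$, condition on layer $l$, and write $\theta=D_l^{-\kappa}\le1$ and $z=b+\theta\sum_jV_jh_j$. The integrand of $T_{l+1}$ is at most $\sum_j\theta|V_j||\nabla h_j|\psi(z)$. We have $z=\theta V_jh_j+R$, where $R$ is independent of $V_j$ and stable with a scale $\sigma$ satisfying $\sigma^\alpha\ge\theta^\alpha(1+\sum_{i\ne j}|h_i|^\alpha)$. Its density is at most $C/\sigma$, so $\sup_y\mathbb E|y-R|^{-\alpha}\le C\sigma^{-\alpha}$. Bounding the density of $V_j$ by $C|v|^{-1-\alpha}$ and changing variables gives
$$\mathbb E[\theta|V_j|\psi(z)]\le C\theta^\alpha|h_j|^{\alpha-1}\int\psi(y)\,\mathbb E|y-R|^{-\alpha}dy\le\frac{C|h_j|^{\alpha-1}}{1+\sum_{i\ne j}|h_i|^\alpha}.$$

Given layer $l-1$, the neurons $h_i$ are independent, and $|h_i(x)|>1/2$ with probability at least $c$. The reciprocal of the denominator thus has conditional mean at most $C/D_l$. Summing over $j$ gives $T_{l+1}\le CT_l$, so $\mathbb E\,\mathrm{TV}(h_1^{(L)})\le T_L\le C^L$. Finally,
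$$\mathbb P(\mathrm{TV}(u_D)>t)\le D_L\,\mathbb E\Big[1\wedge\frac{|V_1^{(L)}|\,\mathrm{TV}(h_1^{(L)})}{tD_L^{1/\alpha}}\Big]\le Ct^{-\alpha}T_L^\alpha.\qquad∎$$

## 3. Edges of the limiting prior

This section proves Theorem 2.5, so $\kappa<1/\alpha$ throughout. "Constant on $Q$" means almost everywhere constant. By continuity in probability, the value of any of our fields at a fixed $x\in Q$ lies a.s. in its essential range on $Q$.

### 3.1. Sign changes of a neuron

For $l\ge2$, define
$$p_l(x,x')=\mathbb P\big(g_l(x)\ne g_l(x')\big),\qquad q_l(Q)=\mathbb P(g_l\text{ is not constant on }Q).$$
Then $p_l(x,x')\le q_l(Q)$ for $x,x'\in Q$. The field $F_2$ is continuous by Theorem 2.3. Its zeros are controlled by the following lemma, proved in Appendix A.

**Lemma 3.1.** *Let $s=1+\alpha/2$ and $\omega(x)=\max_k|x_k|^{-1/s}$, so that $\omega\in L^1(\mathcal D)$. For every cube $Q$ of side $r$ and every $x\in Q$, we have $q_2(Q)\le Cr\,\omega(x)$. Moreover, $p_2(x,x')\ge c|x-x'|$ if $|x-x'|\le1/4$.*

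For $F=\mathcal S[g_l]$ and a cube $Q$, write $F=\xi_Q+F_Q$ on $Q$, where $\xi_Q$ collects the features that are constant on $Q$. Then $\xi_Q$ is independent of $F_Q$ and stable with scale $(1-q_l(Q))^{1/\alpha}$. Let $F_Q^\epsilon$ be the part of $F_Q$ with $|a_i|\le\epsilon$. The next lemma is proved in Appendix B.

**Lemma 3.2.** *Suppose that, for some $\theta>0$, every cube $Q$ of side $r$ satisfies $q_l(Q)\le Cr^\theta$. Then for all $Q$ and $\epsilon\le1/2$,*
$$\big(\mathbb E\|F_Q^\epsilon\|_Q^2\big)^{1/2}\le C\big(q_l(Q)^{1/2}\epsilon^{1-\alpha/2}+\epsilon\big)\log(1/\epsilon).$$

The three regimes arise from the rates
$$\rho_l(r)=\begin{cases}r,&\alpha<1,\\ r\log^{l-2}(1/r),&\alpha=1,\\ r^{\alpha^{2-l}},&\alpha>1.\end{cases}$$

**Proposition 3.3.** *Let $l\ge2$, and let $Q$ be a cube of side $r$.*

*(i) There is $\theta=\theta(l,\alpha)>0$ with $q_l(Q)\le Cr^\theta$.*

*(ii) If $\alpha<1$ or $l=2$, then $q_l(Q)\le Cr^{1-d}\int_Q\omega$.*

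*(iii) Inside a fixed cube that misses the coordinate hyperplanes, and at small scales, $p_l(x,x')\asymp\rho_l(|x-x'|)$. There, $q_l(Q)\le C\rho_l(r)$ if $\alpha\le1$, and $q_l(Q)\le C\rho_l(r)\log^l(1/r)$ if $\alpha>1$.*

*Proof.* Let $F=F_{l+1}$ and $p=p_l(x,x')$. Splitting the features according to whether they agree at $x$ and $x'$ gives
$$(F(x),F(x'))=(X+Y,\,X-Y),\tag{5}$$
with independent stable $X,Y$ of scales $(1-p)^{1/\alpha}$ and $p^{1/\alpha}$. Hence $p_{l+1}=\Psi(p_l)$, where $\Psi(p)=\mathbb P(|X|<|Y|)$. For $p\le1/2$, we have $\Psi(p)\asymp\mathbb E[|Y|\wedge1]$. This is of order $p$, $p\log(1/p)$ or $p^{1/\alpha}$ for $\alpha<1$, $\alpha=1$ or $\alpha>1$, respectively.

Next let $q=q_l(Q)$. We claim that
$$\mathbb E\big[\|F_Q\|_Q\wedge1\big]\le\begin{cases}Cq,&\alpha<1,\\ Cq^{1/\alpha}\log(e/q),&\alpha\ge1,\end{cases}\tag{6}$$
and that $q_{l+1}(Q)$ obeys the same bound. We may assume $0<q\le1/4$. Take $\epsilon=q^{1/\alpha}$. If (i) holds for $l$, Lemma 3.2 bounds the contribution of $F_Q^\epsilon$ by $Cq^{1/\alpha}\log(1/q)$. The other terms contribute at most $Cq\int_\epsilon^\infty(a\wedge1)a^{-1-\alpha}da$. This proves (6). A sign change on $Q$ requires $|\xi_Q|\le\|F_Q\|_Q$, which has probability at most $C\,\mathbb E[\|F_Q\|_Q\wedge1]$.

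For $l=2$, all assertions follow from Lemma 3.1: for (i) choose $x\in Q$ with every $|x_k|\ge r/2$, and for (ii) average over $x\in Q$. The two recursions give the general case by induction. ∎

*Remark.* If the output weights in (1) are instead standard Gaussian and scaled by $D_L^{-1/2}$, one obtains the Cauchy-Gaussian prior of [17] for $\alpha=1$. The proof of Theorem 2.2 then gives a Gaussian limit with increment variance $4p_L(x,x')$. By (i), this limit is continuous.

### 3.2. Upper bounds

Apply Lemma 3.2 with $l=L$ and $Q=\mathcal D$. The constant features with $|a_i|\le\epsilon$ add a constant of variance $O(\epsilon^{2-\alpha})$. Therefore, almost surely,
$$\Big\|u-\sum_{|a_i|>2^{-n}}a_ig_L^i\Big\|_{\mathcal D}\to0,\tag{7}$$
and each of these sums is finite. So $u$ is bounded, and each $E_\delta(u)$ lies in a finite union of sets $E(g_L^i)$. It suffices to bound the edge set of one neuron.

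Cover $\mathcal D$ by the relative interiors of cubes of side $r$ with bounded overlap. The cubes on which $g_l$ is not constant cover $E(g_l)$. If $\alpha<1$ or $l=2$, Fatou's lemma and Proposition 3.3(ii) give
$$\mathbb E\,\mathcal H^{d-1}(E(g_l))\le C\liminf_{r\to0}r^{d-1}\sum_Qq_l(Q)\le C\int_{\mathcal D}\omega<\infty.\tag{8}$$
This proves finiteness in the first two cases of (3).

The same covering and Proposition 3.3(iii) give the upper bound on the dimension away from the coordinate hyperplanes. The hyperplanes have dimension $d-1$ and do not affect that bound.

### 3.3. Lower bounds

Fix a small cube $Q$ that misses the coordinate hyperplanes. Countably many such cubes suffice for Theorem 2.5. Since oscillation is subadditive, each of the following conditions defines a linear space of bounded functions:

- $\mathcal H^{d-1}(E(f)\cap Q)=0$;
- $\dim(E(f)\cap Q)<t$, for fixed $t>0$;
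- $\mathcal H^{d-1}(E_\delta(f)\cap Q)<\infty$ for all $\delta>0$.

By Lemma 2.1, it is enough to prove each lower bound for $g_L$ with positive probability.

Fix a unit vector $\mathbf e$. Off $E(g)$, a $\pm1$-valued function $g$ agrees a.e. with a locally constant one. Hence, for a.e. $x$ with $g(x)\ne g(x+r\mathbf e)$, the segment $[x,x+r\mathbf e]$ meets $E(g)$. The points whose segment meets a given set of diameter $\eta\le r$ have measure at most $Cr\eta^{d-1}$. Thus, for any cube $Q$,
$$\big|\{x:\ x,x+r\mathbf e\in Q,\ g(x)\ne g(x+r\mathbf e)\}\big|\le Cr\,\mathcal H^{d-1}(E(g)\cap Q).\tag{9}$$
For $g=g_L$ the left side has positive mean. This shows that $E(u)\cap Q$ is nonempty and has dimension at least $d-1$.

From now on, let $\alpha\ge1$ and $L\ge3$. Put $F=F_L$ and $\sigma=\rho_{L-1}^{1/\alpha}$. We take $Q$ so small that $q_{L-1}(Q)\le1/2$ and Proposition 3.3(iii) applies throughout $Q$. Let $Q'$ be the concentric cube of half the side. For $K\ge2$, define events and random measures
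$$A_x=\{F(x)F(x+r\mathbf e)<0,\ |F(x)-F(x+r\mathbf e)|\le K\sigma(r)\},\qquad \mu_r(dx)=\frac{\mathbf 1_{A_x}}{\sigma(r)}\,dx\ \text{ on }Q'.$$
By (5), applied to $x$ and $x+r\mathbf e$, for small $r$ we have
$$\mathbb P(A_x)\asymp\mathbb E\big[|Y|;\,|Y|\le K\sigma(r)/2\big]\ge c\sigma(r).\tag{10}$$
On $A_x$ we have $|F(x)|\le K\sigma(r)$. Applying (5) to $x$ and $x'$ therefore gives
$$\mathbb P(A_x\cap A_{x'})\le \frac{CK^2\sigma(r)^2}{\sigma(|x-x'|)}.\tag{11}$$

*The energy argument.* Take $K=2$ and suppose that, for some $t\ge0$,
$$\int_{Q'}\int_{Q'}\frac{dx\,dx'}{|x-x'|^{t}\,\sigma(|x-x'|)}<\infty.\tag{12}$$
By (10), (11) and the Paley–Zygmund and Markov inequalities, with probability at least $c$ the measure $\mu_r$ has mass at least $c$ and $\iint|x-x'|^{-t}d\mu_r\,d\mu_r\le C$. With probability at least $c$, this happens for infinitely many $r=2^{-n}$.

On that event, a weak limit point is a nonzero measure on $E(g_L)\cap Q$ with finite $t$-energy. A set carrying such a measure has dimension at least $t$ [20, Ch. 4]. If also $\sigma(r)/r\to\infty$, then (9) gives $\mathcal H^{d-1}(E(g_L)\cap Q)=\infty$.

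For $\alpha>1$, we have $\sigma(r)=r^{\alpha^{2-L}}$, and (12) holds for all $t<d-\alpha^{2-L}$. This completes part (i), and part (ii) for $\alpha>1$.

For $\alpha=1$, we have $\sigma(r)=r\log^{L-3}(1/r)$, and (12) holds with $t=0$ if $d\ge2$ or $L\ge5$. So the edge measure is infinite when $d\ge2$ and $L\ge4$, and when $d=1$ and $L\ge5$.

*The case $\alpha=1$, $L=3$, $d\ge2$.* Here $\sigma(r)=r$, and we let $K$ grow. Constants below do not depend on $K$. By (10), $\mathbb E\mu_r(Q')\ge c\log K$ for small $r$.

Let $n_r(x,x')$ be the probability that $g_2$ changes sign on both pairs $(x,x+r\mathbf e)$ and $(x',x'+r\mathbf e)$. By (8), (9) and dominated convergence,
$$\iint n_r\le C\,\mathbb E\Big[\big(1\wedge r\mathcal H^{d-1}(E(g_2))\big)^2\Big]=o(r).$$
Thus $n_r/r\to0$ a.e. along some sequence $r\to0$. Fix $x\ne x'$ where this holds, and let $\Delta,\Delta'$ be the increments of $F$ on the two pairs.

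Features that change on neither pair contribute $X+Y$ to the first pair and $X-Y$ to the second. Here $X,Y$ are independent Cauchy variables, of scales at least $1/2$ and $c|x-x'|$ for small $r$. Given all other terms, $A_x\cap A_{x'}$ confines $(X+Y,X-Y)$ to a rectangle with sides $|\Delta|,|\Delta'|\le Kr$. Hence
$$\mathbb P(A_x\cap A_{x'})\le\frac C{|x-x'|}\,\mathbb E\big[(|\Delta|\wedge Kr)(|\Delta'|\wedge Kr)\big].$$
Features that change on both pairs contribute Cauchy variables of scale $o(r)$ to $\Delta$ and $\Delta'$. Removing them changes the expectation by $o(r^2)$. What remains of $\Delta$ and $\Delta'$ is a pair of independent Cauchy variables of scale $O(r)$. So the expectation is at most $Cr^2\log^2K+o(r^2)$.

Since $d\ge2$, (11) provides an integrable majorant, and $\limsup\mathbb E\mu_r(Q')^2\le C\log^2K$ along the sequence. The Paley–Zygmund inequality and (9) give
$$\mathbb P\big(\mathcal H^{d-1}(E(g_3)\cap Q)\ge c\log K\big)\ge c .$$
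Letting $K\to\infty$ settles this case.

### 3.4. Cauchy weights in one dimension

It remains to prove finiteness for $\alpha=1$, $d=1$ and $L\in\{3,4\}$. A first moment bound cannot do this, since $p_l(x,x+r)/r\to\infty$ for $l\ge3$. Our argument starts from the idea in Lévy's proof that planar Brownian motion has zero area [20, Ch. 2]: pieces of a range of positive measure must overlap. Scaling and independent increments are unavailable here. An entropy estimate over many scales takes their place.

**Proposition 3.4.** *Let $\alpha=1$, $d=1$ and $l\in\{2,3\}$. Every nonzero point of $\mathcal D$ has a neighborhood $I$ on which $F=F_{l+1}$ is a.s. essentially bounded away from zero.*

*Proof.* Take a short closed interval $I\not\ni0$ with $q_l(I)\le1/2$, such that Proposition 3.3(iii) holds for all its subintervals. Let $R(J)$ be the essential range of $F$ on $J$, a compact set. It suffices to show that $|R(I)|=0$ a.s. Indeed, $F=\xi_I+F_I$, where $\xi_I$ is independent of $F_I$ and has a density, so then $0\notin R(I)$ a.s.

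*Step 1: Setup.* For an integer $B\ge8$, divide $I$ into $B^j$ equal intervals, said to have level $j$. Set
$$\epsilon_j=\rho_l(B^{-j}|I|),\qquad m_j=\sum_{J\text{ of level }j}\mathbb E|R(J)|.$$
For $j\ge1$ we have $\epsilon_{j+1}\le2\epsilon_j/B$ and, because $l\le3$,
$$\epsilon_j\le CjB^{-j}.\tag{13}$$

Let $J$ have level $j\ge1$. The number $n$ of terms of $F_J$ with $|a_i|>\epsilon_j$ is Poisson with bounded mean and independent of $F_J^{\epsilon_j}$. The sum of these terms takes at most $2^n$ values, so $|R(J)|\le2^{n+1}\|F_J^{\epsilon_j}\|_J$. Lemma 3.2 gives
$$\big(\mathbb E|R(J)|^2\big)^{1/2}\le Cj^2B^{-j},\qquad m_j\le Cj^2.\tag{14}$$

The sequence $m_j$ is nondecreasing. Suppose that $m_0>0$. We will prove that
$$m_{2k}\ge m_k+c\,m_k^2\qquad\text{for all large }k.\tag{15}$$
This forces $m_k\to\infty$ and then $m_{2k}/m_k\to\infty$, contradicting (14).

*Step 2: Nearby pieces of the range overlap.* Let $J_-$ and $J_+$ be the first and last children of $J$. Consider the features that are constant on both, with opposite values. Comparing with a sign change between the endpoints of $J$, their probability is at least $c\epsilon_j-C\epsilon_{j+1}$, with $c,C$ independent of $B$. Fix $B$ so large that this is at least $c\epsilon_j/2$.

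These features shift $R(J_-)$ by $\zeta$ and $R(J_+)$ by $-\zeta$, where $\zeta$ is Cauchy and independent of all other terms. Let $R_\pm^\circ$ be the unshifted ranges and $f$ the density of $2\zeta$. Averaging over $\zeta$ gives
$$\mathbb E_\zeta|R(J_-)\cap R(J_+)|=\int_{R_-^\circ}\int_{R_+^\circ}f(y'-y)\,dy'\,dy .$$
Since $|(\log f)'|\le C/\epsilon_j$, for every $M\ge1$ and every $z$,
$$f(z)\ge c_M\epsilon_j^{-1}\,\mathbb P(|2\zeta-z|\le4M\epsilon_j).$$
Therefore
$$\mathbb E|R(J_-)\cap R(J_+)|\ge\frac{c_M}{\epsilon_j}\,\mathbb E\big|\{(y,y')\in R(J_-)\times R(J_+):|y-y'|\le4M\epsilon_j\}\big|.\tag{16}$$

*Step 3: The range is split evenly at most scales.* Fix a large $k$ and call the intervals of level $3k$ *cells*. For a cell $T$, let $U(T)$ be $R(T)$ minus the ranges of all cells to its left in the same interval of level $k$. Put $\nu(T)=|U(T)|$, and extend $\nu$ additively to unions of cells. Then $\nu(J)\le|R(J)|$ at levels $k,\dots,3k$, with equality at level $k$.

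For $k\le j\le2k$, define $f_j=B^j\nu(J)$ on each interval $J$ of level $j$. Let $\langle\cdot\rangle$ denote expectation combined with averaging over $I$. Then $(f_j)$ is a nonnegative martingale with $\langle f_j\rangle=m_k$. Set $H_j=\langle f_j\log f_j\rangle$. Jensen's inequality, (14) and $m_k\ge m_0$ give
$$H_{2k}-H_k\le m_k\log\frac{\langle f_{2k}^2\rangle}{m_k^2}\le Cm_k\log k .$$
By Pinsker's inequality, $\langle|f_{j+1}-f_j|\rangle^2\le2m_k(H_{j+1}-H_j)$. Let $\sum_{j,J}$ run over $k\le j<2k$ and the intervals $J$ of level $j$. The Cauchy–Schwarz inequality yields
$$\sum_{j,J}\ \sum_{J'\text{ child of }J}\mathbb E\Big|\nu(J')-\frac{\nu(J)}B\Big|=\sum_{j=k}^{2k-1}\langle|f_{j+1}-f_j|\rangle\le Cm_k\sqrt{k\log k}.\tag{17}$$

*Step 4: The range is localized at most scales.* Let $J_k\supset\dots\supset J_{2k}$ be the ancestors of a cell $T$. Let $x_j$ and $x_T$ be the midpoints of $J_j$ and $T$. Call $T$ *$j$-good* if $R(T)$ lies within distance $2M\epsilon_j$ of $F(x_j)$, and *$j$-bad* otherwise. Let $N(T)$ count the $j\in[k,2k)$ for which $T$ is $j$-bad. We claim that, for a sufficiently large fixed $M$,
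$$\mathbb P\big(N(T)>k/(4B)\big)\le Ce^{-ck}.\tag{18}$$

By (6) and Markov's inequality, $\operatorname{diam}R(T)\le\epsilon_{2k}$ outside an event of probability $Ck4^{-k}$. It therefore suffices to count the $j$ with $|F(x_T)-F(x_j)|>M\epsilon_j$.

Assign a feature to class $i\in[k,2k]$ if $i$ is the largest index such that the feature is not constant on $J_i$. Then $F(x_T)-F(x_j)=\sum_{i\ge j}\Delta_{ij}$, where $\Delta_{ij}$ comes from class $i$ and is Cauchy with scale at most $C\epsilon_i$. If this sum exceeds $M\epsilon_j$ in modulus, then for some $i\ge j$,
$$|\Delta_{ij}|>2^{j-i-1}M\epsilon_j\ge2^{i-j-1}M\epsilon_i .$$
Let $N_i$ count the $j\le i$ with $|\Delta_{ij}|>2^{i-j-1}M\epsilon_i$. The $N_i$ are independent, since the classes are disjoint. For $n\ge1$, the event $N_i\ge n$ requires an exceedance with $i-j\ge n-1$, so it has probability at most $C2^{-n}/M$. Hence
$$\mathbb P\Big(\sum_iN_i>\frac k{4B}\Big)\le(1+C/M)^{k+1}(3/2)^{-k/(4B)},$$
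which proves (18) for large $M$. Combining (14) and (18) by the Cauchy–Schwarz inequality gives
$$\sum_{j,J}\mathbb E\,\nu(j\text{-bad cells in }J)=\sum_T\mathbb E[\nu(T)N(T)]\le\frac{km_k}{4B}+Ck^3e^{-ck}.\tag{19}$$

*Step 5: Conclusion.* For $J$ of level $j$, let $\beta(J)$ be the smaller of the $\nu$-masses of the $j$-good cells in $J_-$ and in $J_+$. Then
$$\beta(J)\ge\frac{\nu(J)}B-\sum_{J'\text{ child of }J}\Big|\nu(J')-\frac{\nu(J)}B\Big|-\nu(j\text{-bad cells in }J).$$
By (17) and (19), $\sum_{j,J}\mathbb E\beta(J)\ge km_k/(2B)$ for large $k$.

The sets $U(T)$, $T\subset J$, are disjoint, and those of $j$-good cells lie in a single interval of length $4M\epsilon_j$. So the planar set in (16) has measure at least $\beta(J)^2$. Also, $R(J)$ is the union of the ranges of the children of $J$. Using (13), (16) and $\sum_{j,J}B^{-j}=k$, we obtain
$$m_{2k}-m_k\ge\sum_{j,J}\mathbb E|R(J_-)\cap R(J_+)|\ge\frac ck\sum_{j,J}B^j\,\mathbb E\beta(J)^2\ge\frac c{k^2}\Big(\sum_{j,J}\mathbb E\beta(J)\Big)^2\ge c\,m_k^2 .$$
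This is (15). ∎

We can now finish Theorem 2.5(ii). By (8), $g_2$ is a.s. a step function. Suppose that $g_l$ is one, where $l\in\{2,3\}$. By (7), with $l$ in place of $L$, $F_{l+1}$ is a uniform limit of step functions. On an interval where it is bounded away from zero, its sign is therefore a step function.

By Proposition 3.3(i), $g_{l+1}$ is a.s. constant on some neighborhood of $0$. Proposition 3.4 and compactness then show that $g_{l+1}$ is a step function on $\mathcal D$. So $E(g_3)$ and $E(g_4)$ are finite, which gives the third case of (3).

Finally, let $d=1$. Under (3), $u$ is a uniform limit of step functions and so has one-sided limits. Conversely, a function with one-sided limits everywhere has finite $E_\delta$ for every $\delta>0$. This completes part (ii).

### 3.5. Total variation

We use the structure of $BV$ derivatives [1, Ch. 3]. The jump part is the jump height integrated against $\mathcal H^{d-1}$ on the jump set, and the other two parts vanish on $\mathcal H^{d-1}$-$\sigma$-finite sets.

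*The case $\alpha<1$.* By (8) and (9), $\mathbb E\,\mathrm{TV}(g_l)<\infty$. Since $\sum w_i<\infty$, the series for $u$ converges absolutely in $BV$. Its derivative is concentrated on the $\sigma$-finite set $\bigcup_iE(g_L^i)$, so it has only a jump part.

The variation of $g_l$ in direction $\mathbf e$ is the limit of its $L^1$ difference quotients, which are bounded by $\mathrm{TV}(g_l)$. Its mean is therefore $\lim_{r\to0}2r^{-1}\int p_l(x,x+r\mathbf e)\,dx$. For $S\sim\mathrm{St}(\alpha,1)$, the standard tail and moment formulas are
$$\lim_{t\to\infty}t^\alpha\,\mathbb P(|S|>t)=\tfrac2\pi\Gamma(\alpha)\sin\tfrac{\pi\alpha}2,\qquad\mathbb E|S|^{-\alpha}=\frac1{\Gamma(1+\alpha)\cos(\pi\alpha/2)}.$$
Conditioning on $X$ in (5) and using dominated convergence, $\Psi(p)/p$ tends to their product as $p\to0$. This product is the factor in (4). Since $p_l(x,x+r\mathbf e)\to0$ uniformly in $x$, averaging over $\mathbf e$ proves (4).

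*The case $\alpha\ge1$, $L\ge3$.* The increment $u(x+r\mathbf e)-u(x)$ has scale $2p_L(x,x+r\mathbf e)^{1/\alpha}$. Divided by $r$, this tends to infinity uniformly on a cube off the coordinate hyperplanes. So the $L^1$ difference quotients of $u$ diverge in probability, and $u\notin BV$ a.s.

*The case $\alpha\ge1$, $L=2$.* By Proposition 3.3(i), a fixed point lies in $E(g_2)$ with probability zero. By independence and (8), $\mathcal H^{d-1}$-almost every jump point of $g_2^i$ lies in no other $E(g_2^j)$. At such a point, (7) shows that $u$ jumps by $2|a_i|$. Thus $u\in BV$ would imply $\sum_iw_i|Z_i|\,\mathrm{TV}(g_2^i)<\infty$. This series diverges a.s., because $\sum w_i=\infty$ and $\mathrm{TV}(g_2)>0$ with positive probability.

The proof of Theorem 2.5 is complete. ∎

## 4. Bayesian inference with the limiting prior

Let $\Pi_D$ and $\Pi$ be the laws of $u_D$ and $u$, with $\kappa<1/\alpha$ and $L\ge2$. Assume additive i.i.d. Gaussian noise. Part (i) below is the usual discretization invariance argument, as in [23]. Part (ii) applies Doob's consistency argument [6] to the edges.

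**Corollary 4.1.** *(i) Let $\mathcal F:L^2(\mathcal D)\to\mathbb R^{N_{\rm obs}}$ be continuous. For any data, the posteriors under $\Pi_D$ converge weakly to the posterior under $\Pi$. Samples of the latter a.s. satisfy Theorem 2.5(i)–(iii).*

*(ii) Let $y_n=(\mathcal Bu^\dagger)(x_n)+\varepsilon_n$, where $(x_n)$ is dense in $\mathcal D$ and $\mathcal B:L^2(\mathcal D)\to C(\mathcal D)$ is continuous and injective, for example a Gaussian blur. Fix $\delta>0$. For $\Pi$-almost every $u^\dagger$, the posterior law of*
$$\big(E_\delta(u),\ \mathcal H^{d-1}(E_\delta(u))\big)$$
*given $y_1,\dots,y_n$ converges a.s. to the point mass at its value for $u^\dagger$. Here compact sets carry the Hausdorff topology, with $\emptyset$ isolated, and the second entry lies in $[0,\infty]$.*

*Proof.* The likelihood in (i) is positive, bounded and continuous on $L^2$. Theorem 2.2 gives the convergence, and the limiting posterior is equivalent to $\Pi$.

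For (ii), averaging observations along a subsequence $x_{n_k}\to x$ recovers $(\mathcal Bu^\dagger)(x)$ a.s. for each rational $x$. A continuous injection between Polish spaces has a Borel inverse on its image, so $u^\dagger$ is a measurable function of $(y_n)$. By martingale convergence, $\Pi(A\mid y_1,\dots,y_n)\to\mathbf 1_A(u^\dagger)$ a.s. for each Borel set $A$. Apply this to the preimages of a countable base of the target space. ∎

For $d=1$ and under (3), the posterior thus asymptotically recovers the number and locations of the jumps of height at least $\delta$.

## 5. Summary and conclusions

We have classified the edges of wide tanh network priors with stable weights. The results bear on the design of these priors in four ways.

(1) True edges come from saturation of the hidden neurons together with heavy tails. Normalizing every layer, or using Gaussian output weights, gives a continuous limit.

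(2) Unnormalized weights with $\alpha<1$ give a width-invariant prior on pure-jump $BV$ functions at every depth $L\ge2$. Formula (4) states how much edge length each layer adds.

(3) Cauchy weights are critical. With three hidden layers, the depth used in [17], the limit has ordinary jumps in one dimension but edges of infinite length in two. In one dimension, ordinary jumps survive a fourth hidden layer and not a fifth.

(4) The effects at $\alpha=1$ are logarithmic and may emerge only slowly in simulations. We have not obtained rates of convergence in the width, and Corollary 4.1(ii) holds for prior-typical truths, without a rate.

## Appendix A. Proof of Lemma 3.1

Write $F=F_2$ and $g=g_1$. Note that $\max(1,\alpha)<s<2$. Fix $x\in Q$, let $\gamma=1-1/s$, and set
$$o(g)=\sup_{y\ne y'\in Q}\frac{|g(y)-g(y')|}{(|y-y'|/r)^\gamma},\qquad O^2=\sum_iw_i^2\,o(g^i)^2,\qquad S=\sum_iw_i^2\,g^i(x)^2 .$$
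Kolmogorov's theorem on the rescaled cube gives $\mathbb E'\|F-F(x)\|_Q\le CO$.

Gaussian regression gives $F(y)=\chi(y)F(x)+F^\perp(y)$, with $F^\perp$ conditionally independent of $F(x)\sim\mathcal N(0,S)$. By the Cauchy–Schwarz inequality, $|\chi-1|\le C_1O/\sqrt S$ on $Q$, and hence $\mathbb E'\|F^\perp\|_Q\le CO$. If $C_1O/\sqrt S\le1/2$, a zero in $Q$ forces $|F(x)|\le2\|F^\perp\|_Q$. This has conditional probability at most $CO/\sqrt S$. Otherwise the same bound is trivial.

We now use Jensen's inequality, $s<2$, and the Mecke formula [16, Theorem 4.1]. The latter computes the mean of a sum over Poisson points by adding one independent point and integrating it against the intensity. We obtain
$$
\begin{aligned}
q_2(Q)^s&\le C\,\mathbb E\sum_i\frac{(w_i\,o(g^i))^s}{S^{s/2}}
=C\,\mathbb E\int_0^\infty\frac{(w\,o(g))^s}{(S+w^2g(x)^2)^{s/2}}\,\frac{dw}{w^{1+\alpha}}\\
&=C\,\mathbb E\big[S^{-\alpha/2}\big]\ \mathbb E\big[o(g)^s|g(x)|^{\alpha-s}\big].
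\end{aligned}
$$
The first expectation is bounded uniformly in $x$, because $S$ is positive $(\alpha/2)$-stable with scale bounded below.

For the second, put $z=b+v\cdot x$ and $t=r\sum_k|v_k|$. We always have $o(g)\le C\min(t,t^\gamma)$, that is, $o(g)^s\le Ct^s/(1+t)$. If $|z|>2(1+t)$, the decay of $\tanh'$ gives $o(g)\le Cte^{-|z|}$. Together these imply
$$o(g)^s\le\frac{Ct^s(1+t)^{s-1}}{(1+|z|)^{s}}\le\frac{Cr^s}{(1+|z|)^{s}}\sum_k(1+|v_k|)^{1+\alpha},$$
where we used $2s-1=1+\alpha$.

The function $\varphi(z)=(1+|z|)^{-s}|\tanh z|^{\alpha-s}$ is integrable. Integrating first over $v_k$, whose density is at most $C(1+|v_k|)^{-1-\alpha}$, gives
$$\mathbb E\big[(1+|v_k|)^{1+\alpha}\varphi(z)\big]\le C\|\varphi\|_1/|x_k|.$$
Hence $q_2(Q)^s\le Cr^s\max_k|x_k|^{-1}$, which is the upper bound.

For the lower bound, the conditional probability that $F(x)F(x')<0$ equals $1/\pi$ times the angle between $(w_ig^i(x))_i$ and $(w_ig^i(x'))_i$ in $\ell^2$. The sine of this angle is at least
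$$\frac{w_1w_2}{\sum_iw_i^2}\,\big|g^1(x')g^2(x)-g^1(x)g^2(x')\big| .$$
Let $\mathbf e=(x'-x)/|x'-x|$. With probability at least $c$, both pre-activations at $x$ lie in $[1,2]$, while $v^1\cdot\mathbf e\in[1,2]$ and $v^2\cdot\mathbf e\in[-2,-1]$. On this event, which is independent of $(w_i)$, the last factor is at least $c|x-x'|$. ∎

## Appendix B. Proof of Lemma 3.2

For $\eta=2^{-n}\epsilon$, $n\ge0$, let $G_\eta$ be the sum of the terms of $F_Q$ with $\eta/2<|a_i|\le\eta$. Their number $N$ is Poisson with mean at most $Cq_l(Q)\eta^{-\alpha}$. Divide $Q$ into at most $C\eta^{-\alpha d/\theta}$ subcubes of side at most $\eta^{\alpha/\theta}$.

On each subcube, the number of nonconstant terms is Poisson with bounded mean. The maximum of these numbers has root mean square at most $C\log(1/\eta)$.

Given all $|a_i|$ and $g^i$, the terms that are constant on a subcube form a sum of at most $N$ terms of size at most $\eta$ with independent symmetric signs. By Hoeffding's inequality and a union bound, the maximum modulus of these sums has conditional mean square at most $C\eta^2N\log(1/\eta)$. Therefore
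$$\big(\mathbb E\|G_\eta\|_Q^2\big)^{1/2}\le C\big(q_l(Q)^{1/2}\eta^{1-\alpha/2}+\eta\big)\log(1/\eta).$$
Summing over $n\ge0$ proves the lemma. ∎
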